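\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\optprob}[3]{%
  \begin{center}\begin{minipage}{0.9\linewidth}
  \textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Task:} #3
  \end{minipage}\end{center}}
\newcommand{\mscd}{\textsc{Minimum Set Cover with Demands}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\miss}{miss}

\title{Approximating Multi-Demand Set Covers with Sets Missing $\sigma$ Elements
within Additive Error $\Oh(\sqrt{\sigma})$ is Fixed-Parameter Tractable}
\author{Claude}
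\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boehmer, Bredereck, Knop, and Luo showed that \textsc{Set Cover with Demands} is
fixed-parameter tractable for the combination of three parameters: the budget,
the maximum number $\sigma$ of elements that a set misses, and the maximum number
$\omega$ of sets that miss an element. We ask what is lost if the budget is
unbounded. In time $f(\sigma)$ times a polynomial, we compute a cover that meets
all demands and exceeds the minimum size by
$\Oh(\min\{\mu,\sqrt{\mu\log(2\sigma/\mu)}\})$ sets, where
$\mu=\min\{\sigma,\omega\}$. This error is always $\Oh(\sqrt\sigma)$. Unless
$\mathrm{P}=\mathrm{NP}$, it is optimal up to an absolute constant factor for all
fixed $\sigma\ge3$ and $\omega\ge2$. Both bounds persist if sets may be selected
repeatedly. For sets with prices, we give a $(1+\varepsilon)$-approximation that
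is fixed-parameter tractable in $\sigma$ and $\varepsilon$ alone. Finally, we
derive additive upper and lower bounds for bribery in group identification.
\end{abstract}

\noindent Our subject is the minimization version of a covering problem studied
by Boehmer, Bredereck, Knop, and Luo~\cite{BBKL21}:
\optprob{Minimum Set Cover with Demands}{A universe $U=[n]$, a family $\F$ of $m$
(not necessarily distinct) subsets of $U$, and demands $d_1,\dots,d_n\in[m]$.}
{Find a smallest \emph{cover}, that is, a subfamily of $\F$ in which every
$i\in U$ occurs at least $d_i$ times.}

We first fix some notation. For $\cS\subseteq\F$, let $\cov_\cS(i)$ and
$\miss_\cS(i)$ be the numbers of sets in $\cS$ that contain and that miss $i$. We
extend both linearly to vectors $y\in[0,1]^\F$. Throughout, every set misses at
most $\sigma\ge1$ elements, and every element is missed by at most $\omega\ge1$
sets. We assume that $\F$ itself is a cover. We write $\OPT$ for the optimum and
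$|I|$ for the input length, and $\log$ is the binary logarithm.

Boehmer et al.\ decide whether $\OPT\le k$ in $(\sigma\omega)^k\cdot|I|^{\Oh(1)}$
time. As $\OPT\ge\max_i d_i$, this is useful only if all demands are small. For
large demands, the problem is NP-hard already for $\sigma=3$ and $\omega=2$. We
therefore ask \emph{how many additional sets one has to accept in order to remove
the budget from the parameter}. Up to a constant factor, the answer is
\[
 \Phi(\sigma,\omega)=\min\Big\{\mu,\sqrt{\mu\log(2\sigma/\mu)}\Big\},
 \qquad\text{where }\mu=\min\{\sigma,\omega\}.
\]
Note that $\Phi=\Oh(\sqrt\sigma)$, and that $\Phi=\sqrt\sigma$ if
$\omega\ge\sigma$. We achieve additive error $\Oh(\Phi)$ in fixed-parameter time
with $\sigma$ as the only parameter (Theorem~\ref{th:upper}). For all fixed
$\sigma\ge3$ and $\omega\ge2$, error $c\Phi$ is NP-hard to achieve, where $c>0$
is an absolute constant (Theorem~\ref{th:lower}).

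As for earlier work, general instances admit a multiplicative
$\Oh(\log n)$-approximation~\cite{Dob82}, and dense instances with unit demands
were considered by Karpinski and Zelikovsky~\cite{KZ98}. Bredereck et
al.~\cite{BFNST20} solve the problem exactly in fixed-parameter time for the
larger parameter $n$, using a mixed integer program with one integer variable per
type of set. Additive error $\omega$ is trivial, because any
$\max_i d_i+\omega$ sets form a cover; our lower bound shows that this has the
optimal order once $\sigma\ge2^\omega$. Iterative rounding~\cite{KLS12} finds at
most $\OPT$ sets that fall short of each demand by at most $\sigma-1$, and the
recent algorithm of Guo, Fang, and Lu~\cite{GFL26} for the Koml\'os problem
reduces this shortfall to $\Oh(\sqrt\sigma)$. Such a family is not a cover,
however, and we will see that no polynomial-time algorithm can turn it into a
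cover with $\Oh(\sqrt\sigma)$ more sets unless $\mathrm{P}=\mathrm{NP}$. Our main
observation is that only $\Oh(\sigma)$ elements obstruct this repair, and that
they can be identified before rounding.

\subsection*{Rounding Fractional Covers}

We use discrepancy to obtain an additive guarantee, as has been done for bin
packing~\cite{EPR13}. For $\omega\ge\sigma$, the bound in the next lemma is due to
Guo, Fang, and Lu~\cite{GFL26}. For $\sigma\ge\omega^{1+\Omega(1)}$, it follows
from the local lemma (see~\cite{Har13}). Since we need the whole range, we give a
proof. It adapts the spectral method of~\cite{GFL26} (see also~\cite{Ban26}),
including their weighted Gram matrix, diagonal reserve, and dimension count. A
resolvent potential is also used by Anand and Chen~\cite{AC26}.

\begin{lemma}\label{le:disc}
Let $A\in\{-1,0,1\}^{n\times m}$ have at most $\sigma$ nonzero entries per column
and at most $\omega$ per row. In time polynomial in $n+m+\sigma$, one can find
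$\chi\in\{-1,1\}^m$ with $\|A\chi\|_\infty=\Oh(\Phi(\sigma,\omega))$.
\end{lemma}

\begin{proof}
As the bound $\omega$ is trivial, it suffices to achieve
$\Oh(\sqrt{\mu\log(2\sigma/\mu)})$. We append the negation of each row. Columns
now have at most $2\sigma$ nonzero entries, and we only have to bound
$a_i\cdot\chi$ from above for every row $a_i$.

We move a vector $x$, initially $0$, in short steps. Coordinate $j$ is
\emph{alive} while $|x_j|<1$, and only alive coordinates move; in particular,
$|x_j|\le2$ throughout. Let $v$ be the number of alive coordinates and $J_i$ the
set of alive coordinates in the support of $a_i$. Let $\Lambda$ be the least
power of two with $\Lambda\ge128\sigma$. The \emph{levels} are the powers of two
$\rho$ with $128\le\rho\le\Lambda$. Row $i$ is \emph{large} if $|J_i|>\Lambda$,
\emph{active on level $\rho$} if $\rho/2<|J_i|\le\rho$, and \emph{small} if
$|J_i|\le64$. Set
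\[
 \lambda_\rho=\log(2\Lambda/\rho),\qquad
 \alpha_\rho=\tfrac1{48}\min\Big\{1,\sqrt{\lambda_\rho/\rho}\Big\}.
\]
If row $i$ enters level $\rho$ when $x=y$ and $J_i=J$, then, as long as it stays
on this level, let $\alpha_i=\alpha_\rho$ and
\[
 u_i(x)=a_i\cdot(x-y)-24\alpha_i\sum_{j\in J}(x_j^2-y_j^2),\qquad
 w_i(x)=\Lambda^{-2}e^{\alpha_iu_i(x)}.
\]
The gradient $g_i$ of $u_i$ in the alive coordinates is supported on $J_i$, and
its entries have absolute value at most $2$.

\emph{The potential.} On the alive coordinates, define
\[
 M=D+\sum_{i\text{ active}}w_i\one_{J_i}\one_{J_i}^\top,\qquad
 \Psi=\one^\top(I-M)^{-1}\one .
\]
Here $D$ is the sum of $\rho\Lambda^{-2}\operatorname{diag}(\one_{J_i})$ over all
rows $i$ and all levels $\rho$ that $i$ has not entered so far. Thus
$D\preceq(4\sigma/\Lambda)I\preceq I/2$. We maintain
\begin{equation}\label{eq:inv}
 M\prec I,\qquad\Psi\le3m,\qquad
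 w_i\le128/\rho^2\ \text{ for every row $i$ on level $\rho$.}
\end{equation}
For $M\prec I$, we have $\Psi=\max_z\,(2\cdot\one^\top z-z^\top(I-M)z)$. Hence
$\Psi$ does not increase if $M$ decreases in the semidefinite order, or if a
coordinate dies and $M$ is replaced by a principal submatrix. When a row leaves a
level, a positive semidefinite term disappears. When it enters level $\rho$, its
new term $\Lambda^{-2}\one_{J_i}\one_{J_i}^\top$ is dominated by the term that
leaves $D$. So these events preserve~\eqref{eq:inv} and do not increase $\Psi$.
Before the rows enter their first levels, $M=D$ and $\Psi\le2m$.

\emph{The direction.} Let $v\ge2$. Call a row on level $\rho$ \emph{heavy} if
$w_i\ge64/\rho^2$. Let $H$ be the space of vectors $h$ on the alive coordinates
that are orthogonal to $x$, to all large rows, and to $g_i$ for all heavy rows
$i$. There are at most $v/64$ large rows. Moreover,
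\begin{equation}\label{eq:mass}
 \sum_{i\text{ active}}w_i|J_i|^2\le\one^\top M\one\le v,
\end{equation}
so at most $v/16$ rows are heavy. We claim that the second derivative $\Psi''$
along some unit vector $h\in H$ is nonpositive.

Let $\pi=(I-M)^{-1}\one$, and let $L$ have the rows
$\sqrt{w_i}\,\one_{J_i}^\top$ for active $i$. Put
$\theta_i=\alpha_i\sqrt{w_i}\,(\one_{J_i}\cdot\pi)$ and
$z_i=\theta_i(g_i\cdot h)$, and consider the quadratic forms
\[
 Q(h)=\|z\|^2,\qquad N(h)=\sum_i\theta_i^2\sum_{j\in J_i}h_j^2 .
\]
Differentiating the weights along $h$ gives $M'\pi=L^\top z$ and
$\pi^\top M''\pi=Q(h)-48N(h)$. With $G=L(I-D)^{-1/2}$, it follows that
\begin{align*}
 \Psi''&=\pi^\top M''\pi+2(M'\pi)^\top(I-M)^{-1}M'\pi\\
 &=Q(h)-48N(h)+2z^\top G(I-G^\top G)^{-1}G^\top z .
\end{align*}
Active rows have $|J_i|>64$, so~\eqref{eq:mass} yields
$\operatorname{tr}(GG^\top)\le2\sum_iw_i|J_i|\le v/32$. Hence at most $v/16$
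eigenvalues of $GG^\top$ exceed $1/2$. We require $z$ to be orthogonal to the
corresponding eigenvectors, which amounts to at most $v/16$ linear conditions on
$h$. The last term above is then at most $2\|z\|^2$, and so
$\Psi''\le3(Q(h)-16N(h))$.

The form $N$ is diagonal, and $Q$ is positive semidefinite with
$Q_{jj}\le4N_{jj}$. Coordinates with $N_{jj}=0$ thus occur in neither form.
Rescaling the others so that $N$ becomes the identity gives $Q$ a trace of at
most $4v$. Therefore $Q\le16N$ on a subspace of codimension at most $v/4$. In
total, we have imposed at most $1+v/64+v/16+v/16+v/4<v$ linear conditions, which
proves the claim.

\emph{The step.} We take a unit vector $h\in H$ minimizing $\Psi''$, choose its
sign so that $\Psi'\le0$, and replace $x$ by $x+\eta h$. To choose $\eta$, note
that $(I-M)^{-1}=\sum_{t\ge0}M^t$ has nonnegative entries, so its norm is at most
$\Psi\le3m$. Consequently, there is a polynomial $T$ in $n+m+\sigma$ such that,
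within distance $1/T$ of $x$, the weights change by a factor of at most $2$, we
have $I-M\succeq I/(6m)$, and the third derivative of $\Psi$ along unit vectors
is at most $T$ in absolute value. Let $\eta=1/(4mT)$. Each step increases
$\|x\|^2$ by $\eta^2$ and $\Psi$ by at most $T\eta^3$. Thus there are at most
$4m/\eta^2$ steps, and together they increase $\Psi$ by at most $1$. The weight
of a heavy row does not increase in a step, since $u_i$ is concave and
$g_i\cdot h=0$. This shows that~\eqref{eq:inv} is maintained. Once $v\le1$, we
round $x$ to the nearest sign vector $\chi$, which changes each row sum by at
most $m\eta+1\le2$.

Exact real arithmetic is not needed. We may replace $\alpha_\rho$ by a rational
number in $[\alpha_\rho/2,\alpha_\rho]$, keep $x$ on a grid of inverse-polynomial
mesh (so that $H$ is a rational subspace), and compute the weights, the
derivatives, and $h$ to inverse-polynomial accuracy. With sufficient accuracy,
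this perturbs $\Psi$, $\|x\|^2$, $a_i\cdot x$, and $u_i$ by at most $\eta^3$ per
step, and by $\Oh(1/T)$ in total, which affects only the constants.

\emph{The error.} The value $a_i\cdot x$ is constant while row $i$ is large, and
it changes by $\Oh(1)$ while the row is small. By~\eqref{eq:inv}, its increase on
level $\rho$ is at most
\[
 \min\big\{4\rho,\ \alpha_\rho^{-1}\ln(128\Lambda^2/\rho^2)+96\alpha_\rho\rho\big\}
 =\Oh\big(\sqrt{\rho\lambda_\rho}\big).
\]
Only levels $\rho\le\min\{\Lambda,2\omega\}=\Theta(\mu)$ occur, and halving
$\rho$ increases $\lambda_\rho$ by one. The sum over all levels is therefore
$\Oh(\sqrt{\mu\log(2\sigma/\mu)})$.
\end{proof}

We now round fractional covers bit by bit~\cite{LSV86}, pairing variables in
order to preserve cardinalities~\cite{Doe06}. For later use, each set $F$ has a
price $p_F\in\mathbb{N}$, and $p(\cS)$ is the total price of~$\cS$.

\begin{lemma}\label{le:round}
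There is a positive integer $E=\Oh(\Phi(\sigma,\omega))$ with the following
property. Let $\F$ be partitioned into classes, and let $y\in[0,1]^\F$ be a
rational vector whose sum over each class is an integer. In polynomial time, one
can find $\cS\subseteq\F$ that contains exactly this number of sets from each
class, has price at most $p\cdot y$, and satisfies $\cov_\cS(i)\ge\cov_y(i)-E$
for all $i\in U$.
\end{lemma}

\begin{proof}
Let $b=\lceil\log m\rceil$. Consider the polytope of vectors that have the same
class sums as $y$ and whose coordinate $F$ lies between
$2^{-b}\lfloor2^by_F\rfloor$ and $2^{-b}\lceil2^by_F\rceil$. All coordinates of
its vertices are multiples of $2^{-b}$. We replace $y$ by a cheapest vertex,
changing each $\miss_y(i)$ by at most $1$.

For $t=b,\dots,1$, we proceed as follows. Each class has an even number of
coordinates that are odd multiples of $2^{-t}$, and we pair them up within the
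class. For each pair $(F,F')$, form the column
$\one_{U\setminus F}-\one_{U\setminus F'}$. The resulting matrix has at most
$2\sigma$ nonzero entries per column and $\omega$ per row. Let $\chi$ be the signs
from Lemma~\ref{le:disc}. We add $2^{-t}\chi_{(F,F')}$ to $y_F$ and subtract it
from $y_{F'}$, using $-\chi$ instead of $\chi$ if the price would otherwise
increase. Afterwards, all coordinates are multiples of $2^{-t+1}$ in $[0,1]$, and
the class sums are unchanged.

In the end, $y$ is integral, and each $\miss_y(i)$ has changed by at most
$1+\sum_t2^{-t}\Oh(\Phi(2\sigma,\omega))=\Oh(\Phi(\sigma,\omega))$. As the sum
of all coordinates is preserved, the same holds for $\cov_y(i)$.
\end{proof}

\subsection*{Meeting All Demands}

After rounding, a demand may be short by up to $E$. We repair this with
\[
 r=\min\{E+\omega,\ 3E+3\lceil\log(2\sigma)\rceil\}
\]
additional sets. We have $r=\Oh(\Phi)$, because
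$\min\{\omega,\log(2\sigma)\}\le\log\mu+\min\{\mu,\log(2\sigma/\mu)\}$ and
$\Phi\ge\sqrt\mu$.

\begin{lemma}\label{le:repair}
Given $\cW\subseteq\F$ with $|\cW|\ge2r$, one can find in polynomial time $r$
sets of $\cW$ that cover every element $i$ with $\miss_\cW(i)\le|\cW|/4$ at least
$E$ times.
\end{lemma}

\begin{proof}
If $r=E+\omega$, then any $r$ sets work. Otherwise, let $U'$ consist of the
elements in question. We select sets one by one. Let $t_i$ be the number of
selected sets that miss $i$, and let $Z=\sum_{i\in U'}(2^{t_i}-1)$. Selecting $F$
increases $Z$ by at most $\sigma+\sum_{i\in U'\setminus F}(2^{t_i}-1)$. At least
$|\cW|/2$ sets are still available, so each $i\in U'$ is missed by at most half
of them. By averaging, we can select a set that increases $Z$ by at most
$\sigma+Z/2$, and hence $Z+2\sigma$ by a factor of at most $3/2$. After $r$
steps, $2^{t_i}\le2\sigma(3/2)^r$. Thus $r-t_i\ge r/3-\log(2\sigma)\ge E$ for all
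$i\in U'$.
\end{proof}

The remaining elements have to be handled without any error. In the next lemma,
$\cC$ is the family of sets that may be used for the repair. Without prices, it
will simply be~$\F$.

\begin{lemma}\label{le:main}
Given $\cC\subseteq\F$, one can compute a cover $\cS$ in
$2^{2^{\Oh(\sigma)}}\cdot|I|^{\Oh(1)}$ time such that
$p(\cS)\le p(\cS^*)+r\max_{F\in\cC}p_F$ for every cover $\cS^*$ with
$|\cC\setminus\cS^*|\ge\max\{2r,\,8|\cS^*\setminus\cC|\}$.
\end{lemma}

\begin{proof}
We try all values $\nu\ge2r$ for the size of $\cW^*=\cC\setminus\cS^*$ and return
the cheapest cover found, or $\F$ if none is found. Let $b_i=\cov_\cC(i)-d_i$,
and call $i$ \emph{critical} if $b_i<3\nu/4$.

Suppose that $\nu$ is correct. Since $\cS^*$ is a cover, every critical element
satisfies
\[
 \cov_{\cW^*}(i)\le b_i+|\cS^*\setminus\cC|<7\nu/8 ,
\]
so it is missed by more than $\nu/8$ sets of $\cW^*$. These sets have at most
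$\sigma\nu$ misses in total. Hence there are fewer than $8\sigma$ critical
elements, and we discard every $\nu$ for which this fails.

Put two sets into the same class if they contain the same critical elements and
either both or neither belong to $\cC$. There are at most $2^{8\sigma}$ classes.
We minimize $p\cdot y$ over $y\in[0,1]^\F$ subject to
\[
 \cov_y(i)\ge d_i\ \text{ for all }i\in U,\qquad
 \sum_{F\in\cC}y_F=|\cC|-\nu,\qquad\text{all class sums are integers.}
\]
A mixed integer program with $g$ integer variables can be solved in
$2^{g^{\Oh(1)}}$ times polynomial time~\cite{Len83} (see also~\cite{BFNST20}).
Here $g\le2^{8\sigma}$. For the correct $\nu$, the cover $\cS^*$ is feasible, so
$p\cdot y\le p(\cS^*)$.

We round $y$ to a family $\cS_0$ by Lemma~\ref{le:round}. The coverage of a
critical element depends only on the class sums, so its demand is met. Let
$\cW=\cC\setminus\cS_0$, which has size $\nu$. An element $i$ whose demand is not
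met is noncritical and satisfies
$\cov_\cC(i)-\cov_\cW(i)\le\cov_{\cS_0}(i)<d_i$. Therefore
$\cov_\cW(i)>b_i\ge3\nu/4$. As $i$ is short by at most $E$, adding the $r$ sets
from Lemma~\ref{le:repair} to $\cS_0$ yields a cover.
\end{proof}

\begin{theorem}\label{th:upper}
For \mscd, a cover of size $\OPT+\Oh(\Phi(\sigma,\omega))$, and in particular of
size $\OPT+\Oh(\sqrt\sigma)$, can be computed in
$2^{2^{\Oh(\sigma)}}\cdot|I|^{\Oh(1)}$ time.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:main} with unit prices and $\cC=\F$. If $m-\OPT\ge2r$, the
result has at most $\OPT+r$ sets. Otherwise, every cover has fewer than
$\OPT+2r$ sets.
\end{proof}

\subsection*{Proving a Matching Lower Bound}

Following an idea of Charikar, Newman, and Nikolov~\cite{CNN11}, we combine many
slightly violated constraints into one that is violated by a large amount. To
respect $\sigma$ and $\omega$, we do so inside blocks of constant size. The gadget
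is a discrete version of a known property of random sign matrices~\cite{LPRT05}.
For a vector $e$, we write $e(R)=\sum_{j\in R}e_j$.

\begin{lemma}\label{le:gadget}
Let $\ell$ and $q$ be positive integers with $\ell\mid q$. There is a family
$\cR$ of at most $4q\cdot16^\ell$ subsets of $[q]$ such that, for every
$e\in\{-1,0,1,2,\dots\}^q$ with $z$ nonzero entries, some $R\in\cR$ satisfies
\[
 e(R)\ge\tfrac12e([q])+\tfrac z4\sqrt{\ell/q}.
\]
\end{lemma}

\begin{proof}
The set $R=[q]$ handles all $e$ with $e([q])>q$. At most
$\binom{3q}{q}\le8^q$ vectors remain; fix one of them. Choose independent uniform
signs $\xi_j$ and let $R=\{j:\xi_j=1\}$, so that
$e(R)=\frac12e([q])+\frac12\sum_j\xi_je_j$.

Split $[q]$ into $\ell$ equal parts. Consider a part on which $e$ has $z'$
nonzero entries, and let $Y$ be the sum of $\xi_je_j$ over this part. Then $Y$ is
symmetric, $\mathbb{E}Y^2\ge z'$, and $\mathbb{E}Y^4\le3(\mathbb{E}Y^2)^2$. By
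the Paley--Zygmund inequality, with probability at least $3/32>1/16$ we have
$Y\ge\frac12\sqrt{z'}\ge\frac{z'}2\sqrt{\ell/q}$. This happens in all parts with
probability at least $16^{-\ell}$, and then $R$ is as required. Thus
$3q\cdot16^\ell$ independent choices of $R$ all fail with probability at most
$\exp(-3q)<8^{-q}$, and a union bound concludes the proof.
\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, for all fixed $\sigma\ge3$ and
$\omega\ge2$, approximating \mscd{} within additive error
$c\,\Phi(\sigma,\omega)$ is NP-hard.
\end{theorem}

\begin{proof}
By a theorem of Petrank~\cite{Pet94}, there are constants $B\in\mathbb{N}$ and
$\delta\in(0,1)$ for which the following is NP-hard. We are given three disjoint
sets of $k$ points each and a list of triples with one point from each set, where
every point lies in at most $B$ triples. We have to distinguish instances with
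$k$ disjoint triples (yes-instances) from instances in which every matching has
at most $(1-\delta)k$ triples (no-instances).

Suppose first that $\mu<192B$. For small $c$, error $c\Phi$ then means solving
the problem exactly. Given a cubic graph and an integer $k\ge2$, take the edges as
elements with demand $k-1$, and create for each vertex the set of edges not
incident to it. Each set misses three elements, and each element is missed twice.
The covers of size $k$ are exactly the independent sets of size $k$, so the
problem is NP-hard.

Now let $\mu\ge192B$, and put
\[
 q_0=\Big\lfloor\frac{\mu}{192B}\Big\rfloor,\qquad
 \ell=\min\Big\{q_0,\ 1+\Big\lfloor\frac{\log(\sigma/\mu)}4\Big\rfloor\Big\},
 \qquad q=\ell\Big\lfloor\frac{q_0}\ell\Big\rfloor .
\]
Then $12q\cdot16^\ell\le\sigma$ and $Bq\le\omega$. Since $q\ge q_0/2$, we also
have $\sqrt{q\ell}=\Omega(\Phi)$. The family $\cR$ from Lemma~\ref{le:gadget}
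depends only on the constants $\sigma$ and $\omega$.

Take a matching instance. We may assume that it has at least $k$ triples and, by
taking disjoint copies, that $q\mid k$ and $k\ge(3B+1)q$. Split each of the three
point sets into \emph{blocks} of size $q$, and place a copy of $\cR$ on every
block. The members $R$ of these copies are our elements, with demands
$d_R=k-|R|$. Each triple $\tau$ yields the set $\{R:R\cap\tau=\emptyset\}$. This
set misses at most $3|\cR|\le\sigma$ elements, and each element is missed by at
most $Bq\le\omega$ sets.

Let $\cS$ be a multiset of $k$ triples, and let $e_j+1$ be the number of them
that contain point $j$. A triple meets a block in at most one point, so
$\miss_\cS(R)=|R|+e(R)$. In a yes-instance, we can achieve $e=0$, and thus
$\OPT\le k$.

Consider a no-instance. The entries of $e$ sum to zero, and deleting at most
$\sum_j\max\{e_j,0\}$ triples turns $\cS$ into a matching. Hence at least
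$\delta k$ entries of $e$ equal $-1$. We apply Lemma~\ref{le:gadget} in each of
the $3k/q$ blocks and average the resulting inequalities. The terms
$\frac12e([q])$ cancel, and we obtain an element $R$ with
\begin{equation}\label{eq:gap}
 \miss_\cS(R)\ge|R|+\gamma,\qquad\text{where }
 \gamma=\tfrac{\delta}{12}\sqrt{q\ell}=\Omega(\Phi).
\end{equation}
So any $k$ sets leave some demand short by at least $\gamma$, which implies
$\OPT\ge k+\gamma$.
\end{proof}

The dependence on $\sigma$ in Theorem~\ref{th:upper} cannot be made polynomial
unless $\mathrm{P}=\mathrm{NP}$. To see this, take the $3k$ points as elements
with demand $1$ and the triples as sets, so that $\sigma\le3k$. Yes-instances
have $\OPT=k$, whereas no-instances have $\OPT\ge k+\delta k/3$. Thus, if
$\sigma$ is part of the input, even an error below $\delta\sigma/9$ is NP-hard to
achieve.

\subsection*{Allowing Multiplicities}

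Boehmer et al.\ also consider covers in which a set may occur any number of
times. This does not change the answer to our question.

\begin{corollary}
Theorems~\ref{th:upper} and~\ref{th:lower} remain true if covers are multisets of
sets from $\F$.
\end{corollary}

\begin{proof}
Inequality~\eqref{eq:gap} was proved for multisets. In the reduction from
independent set, a cover of size $k$ cannot use a vertex twice. This gives the
lower bound.

For the algorithm, if $m<r=\Oh(\sqrt\sigma)$, we solve the natural integer
program in $m$ variables exactly~\cite{Len83}. Otherwise, we replace each set by
$\max_id_i\le m$ copies and proceed as for Theorem~\ref{th:upper}, keeping $E$
and $r$. Copying preserves $\sigma$, and $\omega$ was used in only two places.
Before applying Lemma~\ref{le:round}, we shift weight among the copies of each
set until at most one of them is fractional. Integral coordinates are never
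changed, so the matrices in that proof still have at most $\omega$ nonzero
entries per row. In the case $r=E+\omega$ of the repair, we add one further copy
of each of $r$ different original sets.
\end{proof}

\subsection*{Allowing Prices}

We now look for a cheapest cover, with no restriction on its cardinality, and let
$\OPT$ denote its price. As prices can be scaled, the appropriate guarantee is
multiplicative. Again, neither the budget nor $\omega$ is needed as a parameter.

\begin{theorem}\label{th:prices}
There is a computable function $f$ such that, for every rational
$\varepsilon\in(0,1]$, a cover of price at most $(1+\varepsilon)\OPT$ can be
computed in $f(\sigma,\varepsilon)\cdot|I|^{\Oh(1)}$ time.
\end{theorem}

\begin{proof}
We first recall how the standard sunflower argument for packing problems (see,
e.g.,~\cite{DM12}) finds a cheapest cover of size $k$ in fixed-parameter time for
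$k+\sigma$. A family of $k$ sets is a cover if and only if it misses each $i$ at
most $k-d_i$ times. We reject if some $d_i>k$, and we delete all sets that miss
an element with $d_i=k$. While the number of sets exceeds a suitable function of
$k$ and $\sigma$, the sunflower lemma~\cite{ER60} provides, in polynomial time,
$k(\sigma+1)+1$ sets whose complements consist of a common core and pairwise
disjoint petals. We delete a most expensive one, say $F$. This is safe: if a
solution uses $F$, then at most $(k-1)(\sigma+1)$ members of the sunflower are
among its other sets or have a petal element that one of these sets misses, and
any remaining member can replace $F$. Finally, we use brute force.

Now let $\cS^*$ be a cheapest cover. The case $\OPT=0$ is trivial. By trying
powers of two, we may assume that we know $P$ with $\OPT\le P\le2\,\OPT$. Let
$K=\lceil8r/\varepsilon\rceil=\Oh(\sqrt\sigma/\varepsilon)$ and
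\[
 \cC=\{F:p_F\le\varepsilon P/r\},\qquad
 \cC'=\{F:p_F\le\varepsilon P/K\}\subseteq\cC .
\]
Then $|\cS^*\setminus\cC|\le r/\varepsilon$ and
$|\cS^*\setminus\cC'|\le K/\varepsilon$.

If $|\cC\setminus\cS^*|\ge K$, then Lemma~\ref{le:main} returns a cover of price
at most $\OPT+\varepsilon P$. Otherwise,
$p(\cC'\setminus\cS^*)\le\varepsilon P$. In this case, we select all of $\cC'$,
reduce the demands accordingly, and compute a cheapest completion by at most
$K/\varepsilon$ other sets as described above. Since $\cS^*\setminus\cC'$ is such
a completion, the total price is again at most $\OPT+\varepsilon P$. We run both
procedures and keep the cheaper cover. Starting with $\varepsilon/2$ in place of
$\varepsilon$ gives the theorem.
\end{proof}

\section*{Application: Large Bribes in Group Identification}

In group identification, each agent of a set $A$ qualifies or disqualifies each
agent, including itself. The consent rule $f^{(s,t)}$ of Samet and
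Schmeidler~\cite{SS03}, where $s+t\le|A|+2$, determines who is \emph{socially
qualified}. An agent that qualifies itself needs at least $s$ qualifications. An
agent that disqualifies itself needs to have fewer than $t$ disqualifications.
Erd\'elyi, Reger, and Yang~\cite{ERY20} introduced bribery in this setting:
\optprob{Minimum Constructive-$f^{(s,t)}$ Agent Bribery}{Agents $A$ with their
opinions, quotas $s$ and $t$, and targets $A^+\subseteq A$.}{Change the opinions
of as few agents as possible so that all targets become socially qualified under
$f^{(s,t)}$.}
Its parameterized complexity was analyzed in~\cite{BBKL20}. Suppose that every
agent qualifies at most $\Delta\ge1$ targets. Boehmer et al.~\cite{BBKL21} proved
fixed-parameter tractability for $\Delta+s$ if $t=1$, and for $\Delta+s+t$ plus
the budget in general. We allow both $s$ and the budget to be arbitrary.

\begin{theorem}\label{th:bribery}
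A successful bribery of $\OPT+\Oh(\sqrt\Delta)$ agents can be computed in
$2^{2^{\Oh(\Delta)}}\cdot|A|^{\Oh(1)}$ time for $t=1$, and in
$2^{2^{\Oh(\Delta)}}\cdot|A|^{\Delta+t+\Oh(1)}$ time for arbitrary $t$. There is
a constant $c'>0$ such that, for $t=1$ and every sufficiently large fixed
$\Delta$, additive error $c'\sqrt\Delta$ is NP-hard to achieve when $s$ is part
of the input.
\end{theorem}

\begin{proof}
We may assume that bribed agents qualify everybody. This does not hurt the bribed
agent either: if it is socially qualified while disqualifying itself, then it has
at least $|A|-t+2\ge s$ qualifications once it qualifies itself.

Let $X$ be the set of targets that disqualify themselves and remain unbribed in
an optimal solution. Each of them is qualified by at least $|X|-t+1$ agents of
$X$, while each agent qualifies at most $\Delta$ agents of $X$. Hence
$|X|\le\Delta+t-1$. For $t=1$, we even have $X=\emptyset$. We guess $X$ and bribe
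all other targets that disqualify themselves. Targets in $X$ need $|A|-t+1$
qualifications in total, and the other targets need $s$. The targets that still
lack qualifications form the universe, with the lacking numbers as demands. Each
unbribed agent outside $X$ contributes the set of elements it disqualifies, and
this set misses at most $\Delta$ elements. Covers correspond exactly to the
successful ways of completing the bribery without bribing $X$, so
Theorem~\ref{th:upper} applies.

For the lower bound, take the instance from the proof of Theorem~\ref{th:lower}
for $\sigma=\omega=\lfloor\Delta/(3B+2)\rfloor$, so that
$\gamma=\Omega(\sqrt\Delta)$. It has $n$ elements and $m\ge k\ge(3B+1)q$ sets. We
first pad it so that a common quota can express all demands. Duplicate every set,
and assign to each of the $3k/q$ blocks a pool of $(3B+1)q$ duplicates in
round-robin fashion. Each duplicate lies in at most $3(3B+1)$ pools. An element
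$R$ is missed by at most $Bq$ originals and at most $Bq$ duplicates. We can
therefore delete $R$ from duplicates in the pool of its block until exactly
$2Bq+|R|$ sets miss it. As a block carries at most $\sigma/3$ elements, each set
now misses at most $(3B+2)\sigma\le\Delta$ elements.

We create one agent per set and one target agent per element. A set agent
qualifies exactly the elements it misses, and an element agent qualifies only
itself. Let $t=1$ and $s=n+k+2Bq\le|A|$.

In a yes-instance, we bribe all element agents and the $k$ original sets of a
perfect matching. Every target then has exactly $s$ qualifications, so
$\OPT\le n+k$.

In a no-instance, consider a successful bribery. After bribing further agents if
necessary, it has size $n+k+g$ with $g\ge0$. Let $\cS$ be the family of bribed
sets; note that $|\cS|\ge k$. Counting the qualifications of a target $R$ gives
\[
 s\le(n+k+g)+1+\big(2Bq+|R|-\miss_\cS(R)\big),
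\]
that is, $\miss_\cS(R)\le|R|+g+1$ for every $R$. This remains true if we keep only
$k$ sets of $\cS$ and replace duplicates by their originals. By~\eqref{eq:gap},
$g\ge\gamma-1$. For large $\Delta$, we conclude that
$\OPT\ge n+k+\Omega(\sqrt\Delta)$.
\end{proof}

If $t=1$ and agents have individual prices, the reduction in the first part of
the proof and Theorem~\ref{th:prices} give a $(1+\varepsilon)$-approximation of
the cheapest bribery in fixed-parameter time for $\Delta$ and $\varepsilon$.

\end{document}
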